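# On Conditionally Minimax and Admissible Estimation of the Selected Treatment Mean under a Two-Stage Adaptive Design

Claude

*Autonomous unpublished manuscript*

**Abstract**: Consider $k\ge2$ normal treatments with a common unknown variance. Each is given to $n_1$ subjects, and the one with the largest sample mean is given to $n_2$ further subjects. For $k=2$, Masihuddin and Misra (2023) derived the uniformly minimum variance conditionally unbiased estimator (UMVCUE) of the selected mean, and showed that the maximum likelihood estimator (MLE) is minimax. The first result is conditional on the selection and the second is not. We ask which estimator is minimax and admissible when the risk itself is conditional on the selection. Neither of these two is: the MLE has unbounded risk, and the UMVCUE is minimax but inadmissible. We construct an explicit generalized Bayes estimator that is conditionally minimax for all $k\ge 2$, $n_1\ge2$ and $n_2\ge1$. For $k=2$ it is admissible among translation equivariant estimators. For every $k$ it is admissible among all estimators when the risk is also conditioned on the sample means of the dropped treatments. For $k=2$ and $n_1/n_2\to\infty$ we find the sharp cost of a conditional guarantee: the unconditional efficiency of the MLE can be retained if the conditional risk may exceed its minimax value by the factor $a\log(n_1/n_2)$ with $a>1$, and it cannot if $a<1$.

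*AMS 2010 SUBJECT CLASSIFICATIONS:* 62F07 · 62F10 · 62C15 · 62C20

## 1 Introduction

A two-stage drop-the-losers trial ends with a report on one treatment, whose identity was decided by the data. The error of the reported estimate can be averaged over all the treatments that might have been selected, or evaluated given the one that was. The two criteria differ most when an inferior treatment wins the first stage.

Cohen and Sackrowitz (1989) introduced the UMVCUE of the selected mean. It was extended by Bowden and Glimm (2008) and, for unknown variance, by Robertson and Glimm (2019) and Masihuddin and Misra (2023). Although this estimator is defined by a conditional requirement, the minimax and admissibility results for the design are unconditional. For two treatments and known variance, Masihuddin and Misra (2022) proved that the MLE is minimax, that it is admissible among equivariant estimators, and that the UMVCUE is inadmissible. Masihuddin and Misra (2023) carried the results on the MLE over to unknown variance. Unconditional domination does not imply domination given each outcome of the selection.

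Conditional criteria are standard in selective inference. Fithian et al. (2014) showed that tests which discard the first stage are typically inadmissible. Kivaranovic and Leeb (2020) showed that conditional intervals using both stages are shorter than those using the second stage alone. Routtenberg and Tong (2015) gave Cramér–Rao bounds for the post-selection mean squared error. For known variance, Panigrahi and Taylor (2019, Proposition 2.1) bounded the conditional mean squared error of the conditional MLE; their bound exceeds the minimax value at every parameter point. Yekutieli (2012) and Rasines and Young (2020) studied priors attached to the conditional likelihood, and the latter used the device of conditioning on the dropped treatments. We know of no earlier estimator for this design that has been proved both minimax and admissible under a conditional risk. In this article we obtain one, without assuming that the variance is known.

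The paper is arranged as follows. Section 2 reduces the problem to a canonical form and finds the conditional minimax value. Subsection 2.1 shows that the UMVCUE does not answer our question. Section 3 contains the main results, on the minimaxity and admissibility of the new estimator. Section 4 determines the trade-off between conditional and unconditional risk, and Section 5 gives a numerical illustration.

## 2 Conditional estimation of the selected treatment mean

Let $X_{ij}\sim N(\mu_i,\sigma^2)$, $i\le k$, $j\le n_1$, be independent, and let $Q$ be the index of the largest sample mean $\overline X_i$. Given the first stage, $Y_1,\dots,Y_{n_2}$ is a random sample from $N(\mu_Q,\sigma^2)$. We assume $n_1\ge2$ and use the following notation:

- $\underline\theta=(\mu_1,\dots,\mu_k,\sigma)$, $N=n_1+n_2$, $c=\sqrt{n_1/n_2}$ and $\nu=k(n_1-1)+n_2\ge3$;
- $Z_1=(n_1\overline X_Q+n_2\overline Y)/N$ and $Z_2=\max_{i\ne Q}\overline X_i$;
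- $S^2=\sum_{i\ne Q}\sum_j(X_{ij}-\overline X_i)^2+\sum_j(X_{Qj}-Z_1)^2+\sum_j(Y_j-Z_1)^2$;
- $T=c\sqrt N(Z_1-Z_2)$ and $V=T/S$;
- $p$: the density proportional to $(1-v^2)^{(\nu-3)/2}$ on $(-1,1)$, and zero elsewhere;
- $F$: the distribution function of $p$;
- $G(v)=\int_{-v}^1up(u)\,du=(1-v^2)p(v)/(\nu-1)$.

For a function $\psi$ on $(-1,\infty)$, put
$$d_\psi=Z_1-\frac{c}{\sqrt N}\,S\,\psi(V).\tag{2.1}$$
The MLE $d_M=Z_1$ corresponds to $\psi=0$. The UMVCUE $d_U$ corresponds to $\psi_U=G/F$. For $k=2$ this is formula (2.4) of Masihuddin and Misra (2023).

The loss is $(d-\mu_Q)^2/\sigma^2$, and we consider three expectations of it:

- $R(\underline\theta,d)$, the unconditional risk;
- $R_q(\underline\theta,d)$, the *conditional risk* given $Q=q$;
- $R_q(\underline\theta,d\mid\underline x)$, the risk given $Q=q$ and $(\overline X_i)_{i\ne q}=\underline x$.

Each is an average of the next.

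For $\omega>0$, define a canonical problem as follows. Let $T\sim N(\eta,\omega^2\sigma^2)$ and $\xi\sim N_\nu(0,\sigma^2I)$ be independent, and put $S=|\xi|$ and $A=\{T+\xi_1>0\}$. A rule $g=g(T,\xi)$ has risk
$$\rho(\eta,\sigma;g)=\sigma^{-2}\,\mathbb E\left[\Big(g-\frac{T-\eta}{\omega^2}\Big)^2\,\Big|\,A\right].$$
Up to a constant factor, this is the risk of $T-\omega^2g$ as an estimator of $\eta$. By sufficiency, only rules depending on $(T,S)$ need be considered. The variable $U=\xi_1/S$ has density $p$ and is independent of $(T,S)$, and $A=\{U>-V\}$.

**Lemma 2.1.** *Write an estimator as $d=Z_1-cg/\sqrt N$.*

*(i) $R_q(\underline\theta,d\mid\underline x)=(c^2/N)\,\rho(\eta,\sigma;g)$, with $\omega=c$ and $\eta=c\sqrt N(\mu_q-\max\underline x)$.*

*(ii) If $k=2$ and $d$ is translation equivariant, then*
$$R_q(\underline\theta,d)=\frac1{N+n_1}+\frac{c^2}N\rho(\eta,\sigma;g),$$
*with $\omega^2=1+2c^2$ and $\eta=c\sqrt N(\mu_q-\mu_{3-q})$.*

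*Proof.* Conditioning on $Q=q$ amounts to giving the second stage to treatment $q$ in any case, and then conditioning on $\overline X_q>Z_2$. In that fixed design, $Z_1$, the other sample means and the vector $\xi$ of $\nu$ orthonormal residuals are independent, and $S=|\xi|$. Choose $\xi_1=\sqrt{n_1n_2/N}(\overline X_q-\overline Y)$. Then
$$c\sqrt N(\overline X_q-Z_2)=T+\xi_1,\qquad \overline Y=Z_1-c\,\xi_1/\sqrt N.\tag{2.2}$$
So the selection event is $A$. Given $\underline x$, we have $Z_1-\mu_q=(c/\sqrt N)(T-\eta)/c^2$, which proves (i).

In (ii), $g$ is a function of $(T,\xi)$. Regression on $T$ gives
$$Z_1-\mu_q=\frac c{\sqrt N}\,\frac{T-\eta}{\omega^2}+\epsilon,$$
where $\epsilon\sim N(0,\sigma^2/(N+n_1))$ is independent of $(T,\xi)$. ∎

In both cases, $\rho=1+\omega^{-2}$ corresponds to the risk $1/n_2$.

**Lemma 2.2.** *Let $\psi$ be Lipschitz, with $\psi(v)$ and $v\psi'(v)$ bounded. Then*
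$$\rho(\eta,\sigma;S\psi(V))=1+\omega^{-2}+\frac{\mathbb E\,\Lambda_\psi(V)}{\mathbb P(A)},$$
*where $\Lambda_\psi(v)=0$ for $v\le-1$ and, for $v>-1$,*
$$\Lambda_\psi=F\,\big[\nu\psi^2-1-2(1+v\psi)\psi'\big]-p\,\big[v+2\psi+v\psi^2\big].\tag{2.3}$$

*Proof.* Take $\sigma=1$ and $g=S\psi(V)$. The variables $X=T+\xi_1$ and $Y=T-\omega^2\xi_1$ are independent, and $Y\sim N(\eta,\omega^2+\omega^4)$. We have
$$g-\frac{T-\eta}{\omega^2}=(g-\xi_1)-\frac{Y-\eta}{\omega^2}.$$
The square of the last term contributes $1+\omega^{-2}$ to $\rho$.

At fixed $X$, $(1+\omega^2)\partial_Y=\partial_T-\partial_{\xi_1}$. By the identity of Stein (1981), the cross term has expectation over $A$ equal to
$$-2\,\mathbb E\big[\{1+\psi'-U(\psi-V\psi')\}1_A\big]=-2\,\mathbb E\big[(1+\psi')F-(\psi-V\psi')G\big].$$

Put $a(v)=\int_{-v}^1(\psi(v)-u)^2p(u)\,du$. Integration by parts in $S$ gives
$$\mathbb E[(g-\xi_1)^21_A]=\mathbb E[S^2a(V)]=\mathbb E[\nu a(V)-Va'(V)].$$
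Since $\{u(1-u^2)p\}'=(1-\nu u^2)p$,
$$\nu\int_{-v}^1u^2p(u)\,du=F-v(1-v^2)p.\tag{2.4}$$
Hence
$$\nu a=(\nu\psi^2+1)F-2\nu\psi G-v(1-v^2)p,\qquad a'=(v+\psi)^2p+2\psi'(\psi F-G).$$
Adding the terms and using $(\nu-1)G=(1-v^2)p$ gives (2.3). ∎

**Theorem 2.1.** *For each $q$, $\inf_d\sup_{\underline\theta}R_q(\underline\theta,d)=1/n_2$.*

*Proof.* The estimator $\overline Y$ has constant risk $1/n_2$. For the lower bound, take $q=1$, $\sigma=1$, $\mu_1=\vartheta-L$, and $\mu_i=(L-\vartheta)/(k-1)$ for $i>1$, where $|\vartheta|\le M$. Put $\Delta=\overline X_1-\sum_{i>1}\overline X_i/(k-1)$.

Given $Q=1$, the data form an exponential family in $\vartheta$, with Fisher information $n_2+n_1^2\operatorname{Var}(\Delta\mid Q=1)$. The conditional law of $\Delta$ is obtained by tilting a fixed measure with support $[0,\infty)$ by $e^{n_1(\vartheta-L)\Delta}$. Its variance therefore tends to zero as $L\to\infty$, uniformly in $|\vartheta|\le M$.

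The van Trees inequality (Gill and Levit, 1995), with prior density $M^{-1}\cos^2(\pi\vartheta/2M)$, now gives $\sup R_1\ge(n_2+\pi^2/M^2)^{-1}$. Let $M\to\infty$. ∎

The MLE is far from attaining this value. Take $k=2$ and $(\mu_1,\mu_2)=(-L,L)$. On $Q=1$ we have $\overline X_1\ge(\overline X_1+\overline X_2)/2$, and the right side has mean zero and is independent of $Q$. So the conditional bias of $d_M$ is at least $n_1L/N$, which is unbounded.

### 2.1 The UMVCUE is minimax but not admissible

The UMVCUE is a Rao–Blackwellization of $\overline Y$, so it is conditionally minimax. However, it coincides with the MLE for $V\ge1$ and leaves it non-smoothly at $V=1$. That a lack of smoothness points to inadmissibility is familiar from Brown (1971). As in Shao and Strawderman (1994), we construct an improvement by a local perturbation.

**Theorem 2.2.** *There is a compactly supported Lipschitz function $\gamma$ such that, for all small $\varepsilon>0$,*
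$$R_q(\underline\theta,d_{\psi_U+\varepsilon\gamma}\mid\underline x)<R_q(\underline\theta,d_U\mid\underline x)\quad\text{for all }\underline\theta,\ q,\ \underline x.$$
*In particular, $d_U$ is inadmissible under the conditional risk.*

*Proof.* Use Lemma 2.1(i) with $\sigma=1$. We have $F\psi_U'=-p\,(v+\psi_U)$ and $0\le v+\psi_U\le1+v$, so Lemma 2.2 applies to $\psi_U$.

Put $H=F+vG$. Then $H'=\nu G$, $H>0$ on $(-1,\infty)$, and $H=1$ on $[1,\infty)$. From (2.3),
$$\Lambda_{\psi_U+\varepsilon\gamma}-\Lambda_{\psi_U}=-2\varepsilon H^{1+1/\nu}(H^{-1/\nu}\gamma)'+\varepsilon^2\big[\nu F\gamma^2-v(F\gamma^2)'\big].\tag{2.5}$$

Let $u=u(v)=v/\sqrt{\omega^2+v^2}$. The density of $V$ is $C_\eta(1-u^2)^{(\nu+1)/2}J(\eta u/\omega)$, where $J(y)=\int_0^\infty s^\nu e^{ys-s^2/2}ds$. Regard $H$ as a function of $u$, and set
$$m(u)=H^{-1-1/\nu}(1-u^2)^{-(\nu+1)/2}.$$
Near $u_*=u(1)$ we have
$$m(u)=m_0(u)+(a_0+o(1))(u_*-u)_+^{(\nu+1)/2},$$
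with $m_0$ smooth and $a_0>0$. Fix an even integer $j>2^{(\nu+1)/2}$, and put $u_i=u_*+(i-2)h$. For small $h>0$,
$$\sum_{i=0}^j(-1)^i\binom ji m(u_i)=O(h^j)+a_0h^{(\nu+1)/2}\big(2^{(\nu+1)/2}-j+o(1)\big)<0.$$

Let $f_0=\sum_i(-1)^i\binom ji1_{[u_i,u_i+h']}$, with $h'$ so small that $\int mf_0<0$. For every real $y$,
$$\int f_0(u)e^{yu}du=(1-e^{yh})^j\int_{u_0}^{u_0+h'}e^{yu}du\ge0.$$
Hence $\int f_0(u)J(\eta u/\omega)\,du\ge0$ for every $\eta$.

Let $I=[u_0,u_j+h']$, and choose $\delta>0$ so that $f=f_0+\delta1_I$ satisfies $\int mf=0$. Define
$$\gamma(v)=H(v)^{1/\nu}\int_{u_0}^{u(v)}mf,$$
which vanishes unless $u(v)\in I$. The expectation of (2.5) is then at most
$$C_\eta(-2\varepsilon\delta+C\varepsilon^2)\int_IJ(\eta u/\omega)\,du,$$
with $C$ independent of $\eta$. This is negative for $\varepsilon<2\delta/C$. ∎

## 3 The minimax and admissible estimator

For $v>-1$, let
$$M_j(v)=\int_0^\infty\frac{t^j\,dt}{(1+2vt+t^2)^{(\nu+5)/2}},\qquad \psi_B(v)=\frac{M_2(v)}{M_1(v)}.$$
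We propose the estimator
$$d_B=Z_1-\frac c{\sqrt N}\,S\,\psi_B(V).\tag{3.1}$$
The function $\psi_B$ depends on the design only through $\nu$. It is generalized Bayes in every canonical problem; the prior is (3.10) below with $\alpha=1$ and $\chi\equiv1$.

In this section, write $\psi=\psi_B$ and
$$x=1-\psi^2,\qquad K=v+2\psi+v\psi^2,\qquad w=\frac{v+\psi}{1+v\psi},\qquad\zeta=\psi w.$$
Direct substitution gives $1+v\psi=x/(1-\zeta)$ and
$$v=\frac{w-\psi}{1-\zeta},\quad v+\psi=\frac{wx}{1-\zeta},\quad K=\frac{(\psi+w)x}{1-\zeta},\quad1-v^2=\frac{x(1-w^2)}{(1-\zeta)^2}.\tag{3.2}$$

**Lemma 3.1.**

*(i) $0<\psi<1$, $\psi'<0$, $v+\psi>0$ and $\psi(1)=2/(\nu+2)$.*

*(ii) $1/(\nu+1)\le\zeta\le2/(\nu+2)$ for $|v|<1$.*

*(iii) $-K\psi'\le\psi x$. In particular, $|\psi'|\le1$ and $|v\psi'|\le1$.*

*Proof.* Substitute $t\mapsto1/t$ on $(1,\infty)$. This shows that $\psi$ is the mean of
$$\frac{t+t^\nu}{1+t^{\nu+1}}=\tanh(\operatorname{artanh}t+\operatorname{artanh}t^\nu)$$
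under the density on $(0,1)$ proportional to $(t+t^{\nu+2})(1+2vt+t^2)^{-(\nu+5)/2}$. The displayed function increases from $0$ to $1$. The $v$-derivative of the log density is, up to an additive constant, $-(\nu+5)/(2v+t+1/t)$, which decreases in $t$. Hence $0<\psi<1$ and $\psi'<0$.

Next, let
$$J_{i,j}=\int_0^\infty\!\!\int_0^\infty a^is^je^{-(a^2+2vas+s^2)/2}\,da\,ds.$$
Putting $a=st$ shows that $\psi=J_{2,\nu+1}/J_{1,\nu+2}$. We have $J_{i,j}'=-J_{i+1,j+1}$ and, integrating by parts for $i,j\ge1$,
$$J_{i+1,j}+vJ_{i,j+1}=iJ_{i-1,j},\qquad J_{i,j+1}+vJ_{i+1,j}=jJ_{i,j-1}.$$
The first relation at $(i,j)=(1,\nu+1)$ gives $v+\psi>0$. The two relations at $(2,\nu+2)$ give
$$(1-v^2)\psi'=(\nu+2)\psi(v+\psi)-2(1+v\psi)=(1+v\psi)\{(\nu+2)\zeta-2\}.\tag{3.3}$$
Thus $\zeta-2/(\nu+2)$ has the sign of $v-1$. Since $w(1)=1$, this proves (i) and the upper bound in (ii).

Differentiating, and using (3.2) and (3.3), we obtain
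$$w'=\frac{(\nu+1)\zeta-1}{1+v\psi},\qquad\zeta'=\frac{\psi x+K\psi'}{(1+v\psi)^2},\tag{3.4}$$
$$(1-v^2)\zeta'=\psi\{(\nu+2)\zeta-1\}-w\{2-(\nu+1)\zeta\}.\tag{3.5}$$

Suppose that $\zeta'(v_0)=0$ with $v_0\ne1$. The two braces in (3.5) then have the same sign. They cannot both be nonpositive, so both are positive. Also $w'(v_0)>0$, because $\psi w'=-w\psi'$ at $v_0$. Differentiating (3.5) gives $(1-v_0^2)\zeta''(v_0)<0$.

So every critical point in $(-1,1)$ is a strict local maximum, and every critical point in $(1,\infty)$ is a strict local minimum. But $\zeta<\zeta(1)$ on $(-1,1)$ and $\zeta>\zeta(1)$ on $(1,\infty)$. A critical point $v_0$ would therefore force one of the opposite type between $v_0$ and $1$, which is impossible.

Hence $\zeta'\ge0$ everywhere, and so $w'>0$. By (3.4), this gives (iii) and the lower bound in (ii). The last assertions follow from $\psi x/K=\psi(1-\zeta)/(\psi+w)\le1$ and $K>v$. ∎

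**Theorem 3.1.** *For all $\underline\theta$, $q$ and $\underline x$, we have $R_q(\underline\theta,d_B\mid\underline x)<1/n_2$. Hence $d_B$ is conditionally minimax.*

*Proof.* By Lemmas 2.1 and 2.2, it suffices to show that $\Lambda_\psi\le0$, with strict inequality for $v>1$. Put $r=p/F$. Lemma 3.1(iii) and the identity $2\psi(1+v\psi)=K-vx$ give
$$\frac{\Lambda_\psi}F\le W-rK,\qquad\text{where}\quad W=(\nu-1)\psi^2-\frac{vx^2}K.\tag{3.6}$$

We need one bound on $r$. For $|v|<1$, let
$$e=\mathbb E(U+v\mid U>-v)=v+\psi_U(v),\qquad\text{so that}\quad r=\frac{(\nu-1)(e-v)}{1-v^2}.$$
By (2.4), $\nu\,\mathbb E\{(U+v)^2\mid U>-v\}=1-v^2+(\nu+1)ve$. A nonnegative variable with a log-concave density has second moment at most twice its squared mean (Barlow et al., 1963). Since $p$ is log-concave,
$$1-v^2\le e\{2\nu e-(\nu+1)v\}.\tag{3.7}$$

**Case 1: $v\ge1$.** Here $K\le v(1+\psi)^2$ and $\psi\le2/(\nu+2)$. Since $4(\nu-1)<\nu^2$,
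$$W\le(\nu-1)\psi^2-(1-\psi)^2<0.$$

**Case 2: $0\le v<1$.** Put
$$y=\sqrt\nu\,v,\quad b=\sqrt\nu\,\psi,\quad s=y+2b,\quad\lambda=\frac{\nu-1}\nu,\quad\widetilde K=\sqrt\nu K=s+\frac{yb^2}\nu.$$
The bound $\zeta\le2/(\nu+2)$ reads $b(y+b)\le2x$. Using $y(y+b)^2=y^2s+yb^2$ and $\lambda/\nu\le1/4$, we get
$$\widetilde KW=\lambda b^2\widetilde K-yx^2\le b^2\Big[\lambda\widetilde K-\frac{y(y+b)^2}4\Big]\le b^2s\Big(\lambda-\frac{y^2}4\Big).$$
We may therefore assume $y^2<4\lambda$.

Let $s_0=\sqrt{y^2+8}$ and $b_0=(s_0-y)/2$. Then $b\le b_0$, $\widetilde K\ge s$, and $b^2/(y+2b)$ increases in $b$. Thus
$$\frac W{\widetilde K}\le\lambda\ell(y),\qquad\text{where}\quad\ell(y)=\Big(1-\frac{y^2}4\Big)\frac{b_0^2}{s_0}.$$
It remains to show that $\widetilde r(y)=r(y/\sqrt\nu)/\sqrt\nu$ is at least $\lambda\ell(y)$. At $y=0$ this follows from (3.7), which gives $\widetilde r(0)\ge\lambda/\sqrt2=\lambda\ell(0)$. Further,
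$$-\frac{\widetilde r'}{\widetilde r}=\frac{(\nu-3)y}{\nu-y^2}+\widetilde r,\qquad-\frac{\ell'}\ell=\frac{2y}{4-y^2}+\frac2{s_0}+\frac y{s_0^2}.$$
We have $\ell\le b_0^2/s_0=2/s_0-y/2+y^2/(2s_0)$ and $s_0^{-2}-y/(2s_0)\ge-y^2/16$. Therefore
$$-\frac{\ell'}\ell-\ell\ge y\Big[\frac2{4-y^2}+\frac12-\frac{y^2}{16}\Big]\ge y\max\Big\{1,\frac1{4-y^2}\Big\}\ge\frac{(\nu-3)y}{\nu-y^2}.$$
For the last step, note that $y^2>3$ forces $\nu>4$.

Consequently $\{\log(\widetilde r/\lambda\ell)\}'\ge\ell-\widetilde r$, which is positive wherever $\widetilde r<\lambda\ell$. So $\widetilde r$ never falls below $\lambda\ell$, and $W\le rK$.

**Case 3: $-1<v<0$.** Since $(1-v^2)\psi^2+vK=(v+\psi)^2$, the inequality $W\le rK$ is equivalent to $e\ge e_1$, where
$$e_1=\frac{(v+\psi)^2}K-\frac{v(1-v^2)x^2}{(\nu-1)K^2}.$$
The right side of (3.7) increases in $e\ge0$. So it suffices to prove
$$e_1\{2\nu e_1-(\nu+1)v\}\le1-v^2.\tag{3.8}$$

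Put $t=w/\psi\in(0,1)$, $\tau=(1-t)/(1+t)$ and $z=1-w^2=1-\zeta t$. By (3.2), inequality (3.8) becomes
$$\frac{2\nu xE^2}{(\psi+w)^2}+(\nu+1)\tau E\le z,\qquad\text{where}\quad E=w^2+\frac{\tau z}{\nu-1}.$$
Multiply by $(\psi+w)^2/(\zeta z)$, and use $(\psi+w)^2(1-\tau^2)=4\zeta$. The inequality becomes $A_1+A_2+A_3\le4$, where
$$A_1=\frac\zeta z\big[(\nu+1)(1-t^2)+2\nu xt^2\big],\qquad A_2=\frac{4\nu xt\tau}{\nu-1},$$
$$A_3=\frac2\zeta\Big[\psi^2\,\frac{(1-t)^2}{\nu-1}+xz\,\frac{\nu\tau^2}{(\nu-1)^2}\Big].$$

By Lemma 3.1(ii), $P=(\nu+1)\zeta$ lies in $[1,2]$. Both $t$ and $\psi^2$ are at least $\zeta\ge1/(\nu+1)$. We bound the three terms in turn.

- Since $(1+t^2)z-(1-t^2)\ge2(t^2-\zeta t)=2xt^2$, we have $A_1\le P(1+t^2)$.
- Since $x\le\nu/(\nu+1)$ and $\nu^2/(\nu^2-1)\le9/8$, we have $A_2\le\frac92t\tau$.
- From $t\ge1/(\nu+1)$ and $\nu(\nu+1)^2\le(\nu-1)(\nu+2)^2$, each of $(\nu+1)(1-t)^2/(\nu-1)$ and $\nu(\nu+1)\tau^2/(\nu-1)^2$ is at most $\nu(1-t)/(\nu-1)$. As $\psi^2+xz\le1$, we get $A_3\le P^{-1}\min\{3(1-t),\frac94\}$.

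It is thus enough to check that
$$P(1+t^2)+\tfrac92t\tau+P^{-1}\min\{3(1-t),\tfrac94\}\le4.\tag{3.9}$$
The left side is convex in $P$, so only $P=1$ and $P=2$ matter.

For $P=2$, it is at most $4-\tau(2t-1)^2/2$.

For $P=1$ and $t\ge1/4$, it equals $4-t(3-t-\frac92\tau)$. The convex function $t+\frac92\tau$ takes the values $2.95$ and $1$ at $t=1/4$ and $t=1$, so (3.9) holds. For $P=1$ and $t\le1/4$, the left side of (3.9) increases in $t$, so it is at most its value at $1/4$. ∎

We now turn to admissibility. Part (i) below covers a larger class than the affine and permutation equivariant class in which Masihuddin and Misra (2023) treat the MLE.

**Theorem 3.2.**

*(i) For $k=2$, $d_B$ is admissible under the conditional risk $R_q$ among all translation equivariant estimators.*

*(ii) For every $k$, $q$ and $\underline x$, $d_B$ is admissible under the risk $R_q(\cdot\mid\underline x)$ among all estimators.*

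*Proof.* By Lemma 2.1, it suffices to show that $S\psi(V)$ is admissible in every canonical problem. We use the method of Blyth (1951), with a Cauchy–Schwarz step as in Brown and Hwang (1982).

**The priors.** For $\frac12<\alpha<1$, put $L=(1-\alpha)^{-1/4}$ and $\chi(y)=e^{-|\log y|/L}$. Integrate $\mathbb P(A)\,\rho(\eta,\sigma;g)$ against the measure
$$\chi(\sigma a)^2\,a\exp\Big\{-\frac{a\eta}\sigma-\frac{a^2}2\big(\alpha^{-2}+\omega^2\big)\Big\}\,da\,\frac{d\eta\,d\sigma}{\sigma^2},\qquad a>0.\tag{3.10}$$
Completing the square in $\eta$ shows that, given $(a,\sigma)$ and the data, $(T-\eta)/\omega^2$ is $N(\sigma a,\sigma^2/\omega^2)$.

Write $g=S\gamma(V,S)$. Integrate out $\eta$, substitute $\sigma=S/s$ and $a=st$, and integrate out $s$. Up to a positive factor and a term free of $g$, the integrated risk equals
$$\iiint\{\gamma(v,S)-t\}^2\,\chi(St)^2\,\frac{F(v)\,t}{(1+2vt+t^2/\alpha^2)^{(\nu+5)/2}}\,dt\,dv\,\frac{dS}S.\tag{3.11}$$
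The omitted term is a constant multiple of the integral in which the square is replaced by $1+2vt+t^2/\alpha^2$. Both integrals are finite for bounded $\gamma$. Indeed, $\alpha<1$, $\int\chi(St)^2dS/S=L$, and the remaining $t$-integrals are $O(v^{-2})$ as $v\to\infty$.

Let $\mathbb E_v$ denote expectation under the density in $t$ proportional to $t(1+2vt+t^2/\alpha^2)^{-(\nu+5)/2}$. Its normalizing constant is $\alpha^2M_1(\alpha v)$, and its mean is $\psi_\alpha(v)=\alpha\psi(\alpha v)$. The minimizer of (3.11) is $\gamma_\alpha=\mathbb E_v(t\chi^2)/\mathbb E_v(\chi^2)$. The excess of (3.11) over its minimum is $\|\gamma-\gamma_\alpha\|_\alpha^2$, where
$$\|f\|_\alpha^2=\iint f^2\,F(v)\,\alpha^2M_1(\alpha v)\,\mathbb E_v(\chi^2)\,dv\,\frac{dS}S.$$

**Estimates at the two ends.** As $v\downarrow-1$, we have $F(v)\asymp(1+v)^{(\nu-1)/2}$. Write $1+2vt+t^2=(t-1)^2+2(1+v)t$ and rescale $t-1$ by $\sqrt{1+v}$. This gives
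$$M_0\asymp M_1\asymp(1+v)^{-(\nu+4)/2},$$
$$\widetilde M:=\int_0^\infty\frac{(t-1)^4\,dt}{(1+2vt+t^2)^{(\nu+5)/2}}=O\big((1+v)^{-\nu/2}\big).$$
As $v\to\infty$, we have $M_0\asymp v^{-1}$ and $M_1\asymp v^{-2}$. Also
$$M_4\le(2v)^{-5/2}\int_0^\infty t^{3/2}(1+t^2)^{-\nu/2}dt=O(v^{-5/2}).$$
Finally, $F(v)\le2F(\alpha v)$ for all $v$.

**The excess risk tends to zero.** By Lemma 3.1, $|\psi-\psi_\alpha|\le2(1-\alpha)$. Hence
$$\|\psi-\psi_\alpha\|_\alpha^2\le CL(1-\alpha)^2\int_{-\alpha}^\infty FM_1\,dv=O\big(L(1-\alpha)^{1/2}\big)=O(1/L).$$

Let $t$ and $t'$ be independent draws under $\mathbb E_v$. The Cauchy–Schwarz inequality gives
$$\mathbb E_v(\chi^2)(\gamma_\alpha-\psi_\alpha)^2=\frac{\operatorname{Cov}_v(t,\chi^2)^2}{\mathbb E_v(\chi^2)}\le\mathbb E_v\big[(t-t')^2\{\chi(St)-\chi(St')\}^2\big].$$
The derivative of $y\mapsto\chi(e^y)$ has squared $L^2$ norm $1/L$. So
$$\int\{\chi(St)-\chi(St')\}^2\frac{dS}S\le\frac{\log^2(t/t')}L\le\frac{(t-t')^2}{L\,tt'}.$$
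Bound $(t-t')^4$ either by $8(t-1)^4+8(t'-1)^4$ or by $t^4+t'^4$. Then
$$\|\gamma_\alpha-\psi_\alpha\|_\alpha^2\le\frac CL\int_{-1}^\infty F\,\frac{M_0}{M_1}\min\{\widetilde M,M_4\}\,dv.$$
The integrand is $O((1+v)^{-1/2})$ at $-1$ and $O(v^{-3/2})$ at infinity, so the integral is finite. Therefore $\|\psi-\gamma_\alpha\|_\alpha\to0$ as $\alpha\uparrow1$.

**Conclusion.** Suppose that the risk of $S\gamma$ is nowhere larger than that of $S\psi$. Then $\|\gamma-\gamma_\alpha\|_\alpha\le\|\psi-\gamma_\alpha\|_\alpha$, and so $\|\gamma-\psi\|_\alpha\to0$. The weight defining the norm converges pointwise to $F(v)M_1(v)/S>0$. By Fatou's lemma, $\gamma=\psi$ almost everywhere. ∎

## 4 The unconditional cost of a conditional guarantee

Let $k=2$. Masihuddin and Misra (2023, equation (3.3) and Theorem 3.1) proved that $R(\underline\theta,d_M)\equiv1/N$, and that $1/N$ is the unconditional minimax value. To see how far one estimator can serve both criteria, define for $\beta\ge1$
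$$\mathcal M(\beta)=\inf\Big\{N\sup_{\underline\theta}R(\underline\theta,d)\ :\ n_2\sup_{\underline\theta,q}R_q(\underline\theta,d)\le\beta\Big\}\ \ge1.$$
The infimum is over all estimators.

Compromises between two risks go back to Efron and Morris (1971) and Bickel (1983). Andrews et al. (2024) combine conditional and unconditional inference on winners. The lower bound below is a change of measure in the spirit of Brown and Low (1996).

**Theorem 4.1.** *Consider any sequence of designs with $n_1/n_2\to\infty$.*

*(i) $\mathcal M(1)\asymp\sqrt{n_1/n_2}$.*

*(ii) Suppose that $\beta/\log(n_1/n_2)\to a<\infty$. If $a<1$, then $\mathcal M(\beta)=(n_1/n_2)^{(1-a)/2+o(1)}$. If $a>1$, then $\mathcal M(\beta)\to1$.*

*Proof.* Take $\sigma=1$ throughout. The estimators used for the upper bounds are scale equivariant.

**Lower bound.** Let $d$ satisfy the constraint. Fix $\varepsilon>0$ and put $y=(1+\varepsilon)\sqrt\beta$. Let $\mathbb P_0$ be the law of the data when $\mu_1=\mu_2=0$. Let $\mathbb P_1$ be their conditional law given $Q=1$ when $(\mu_1,\mu_2)=(-y,y)/\sqrt{n_2}$.

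Put $D=\sqrt{n_1/2}(\overline X_1-\overline X_2)$ and $B=\sqrt{n_2}\,\overline Y+y$. Then $D$ is standard normal under $\mathbb P_0$, and $B$ is standard normal under $\mathbb P_1$. For $c\ge1$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{e^{-\sqrt2cyD}1_{\{D>0\}}}{\mathbb E_0\big[e^{-\sqrt2cyD}1_{\{D>0\}}\big]}\,e^{y^2/2-yB}\le Ccy\,e^{y^2/2-yB}.$$

The constraint gives $\mathbb E_1(\sqrt{n_2}\,d+y)^2\le\beta$. By Chebyshev's inequality, the event $\{\sqrt{n_2}|d|\ge\varepsilon\sqrt\beta/2\}$ has $\mathbb P_1$-probability at least $2\delta:=1-(1+\varepsilon/2)^{-2}$. Choose $M$ with $\mathbb P_1(B<-M)\le\delta$. The same event then has $\mathbb P_0$-probability at least $\delta e^{-y^2/2-My}/(Ccy)$. Hence
$$N\,\mathbb E_0d^2\ge C_\varepsilon\,c\,e^{-y^2/2-My}.$$
This gives the lower bound in (i). Letting $\varepsilon\downarrow0$ gives the lower bound in (ii) for $a<1$.

**Upper bounds.** Use the representation in Lemma 2.1(ii). Since $\omega\ge c$, the density of $T$ is at most $1/c$. For $d=Z_1-cg/\sqrt N$, Minkowski's inequality gives
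$$\sqrt{NR(\underline\theta,d)}\le1+\Big(2c^2\sup_\eta\mathbb E[g^21_A]\Big)^{1/2}.\tag{4.1}$$

First take $d_U$. For $v\le0$, the Cauchy–Schwarz inequality gives $G^2/F\le\int_{-v}^1u^2p$. Also $G$ is even and $F$ is increasing. Therefore $\int G^2/F\le\mathbb E|U|^3$, and
$$\mathbb E[g^21_A]\le c^{-1}\,\mathbb ES^3\,\mathbb E|U|^3=c^{-1}\,\mathbb E|\xi_1|^3.$$
This proves the upper bound in (i), and that in (ii) for $a=0$.

For $a>0$, take
$$g=(-T-\kappa\widehat\sigma)_+,\qquad\kappa=\sqrt\beta-4,$$
where $\widehat\sigma^2=(S^2-\xi_1^2)/(\nu-1)$ is the pooled sample variance. It is independent of $(T,\xi_1)$. Then
$$\mathbb E[g^21_A]\le\frac{\mathbb E(\xi_1-\kappa\widehat\sigma)_+^3}{3c}\le\frac Cc\,\mathbb Ee^{-\kappa^2\widehat\sigma^2/2}=\frac Cc\Big(1+\frac{\kappa^2}{\nu-1}\Big)^{-(\nu-1)/2}.$$
Since $\nu-1\ge c^2$, the right side is $c^{-1-a+o(1)}$. By (4.1), this gives the required unconditional bounds.

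It remains to verify the constraint. Let $\|\cdot\|$ be the $L^2$ norm given $A$, and put $X=T+\xi_1$. By (2.2),
$$\sqrt{n_2R_q(\underline\theta,d)}\le1+\|\xi_1-g\|,\qquad\xi_1-g=\min\{\xi_1,X+\kappa\widehat\sigma\}.$$
Put $j=\sqrt{1+\omega^2}$ and $b=-\eta/j$. Then
$$X=j(D'-b),\qquad\xi_1=D'/j+B'.$$
Here $D'$ is standard normal conditioned to exceed $b$, and $B'$ is an independent centred normal variable with variance less than one.

If $b\le j$, then $\|D'\|\le b_++1$, and so $\|\xi_1-g\|\le\|\xi_1\|\le3$.

If $b>j$, then $D'-b$ is stochastically smaller than an exponential variable of rate $b$, so $\|X\|\le\sqrt2$. Also $|\xi_1-g|\le|B'|+X+\kappa\widehat\sigma$, and so $\|\xi_1-g\|\le\kappa+3$.

In both cases $n_2R_q\le(\kappa+4)^2=\beta$. ∎

## 5 Real data example

Consider the weight gains of rats tabulated in Section 5 of Masihuddin and Misra (2023). There $k=2$, $n_1=20$ and $n_2=10$, so $\nu=48$. The first-stage means are $92.95$ for the high-protein diet and $82.15$ for the low-protein diet. The second-stage mean is $99.5$. We find $S=104.75$, $V=0.960$ and $\psi_B(V)\approx0.0415$.

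**Table 1: Estimates of the selected treatment mean.**

| $\overline Y$ | $d_M$ | $d_U$ | $d_B$ |
|---|---|---|---|
| 99.50 | 95.13 | 95.13 | 94.01 |

Since $V$ is close to one, the correction made by the UMVCUE is negligible. Our evaluation of its formula thus differs from the value $91.23$ printed in that paper. The estimator $d_B$ lowers the MLE by about $1.1$.

## 6 Concluding Remarks

Given the selection, the minimax risk equals the variance of the second-stage mean in units of $\sigma^2$. The UMVCUE attains this value but can be improved. The estimator $d_B$ attains it and is admissible in the two senses of Theorem 3.2. For two treatments and a small second stage, every conditionally minimax estimator has maximum unconditional risk of order at least $(n_1n_2)^{-1/2}$. The threshold for removing this cost is a factor $\log(n_1/n_2)$ in the conditional bound.

Some limits should be noted. We do not claim that $d_B$ dominates $d_U$, or that the improvement in Theorem 2.2 is large enough to matter in practice. When one conditions on $Q$ alone, admissibility of $d_B$ is proved only for $k=2$ and among translation equivariant estimators. Its admissibility in that sense among all estimators, or for $k\ge3$, is left open, as is the boundary case $a=1$ of Theorem 4.1.
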